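\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}_n}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\crit}{\operatorname{cr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Exact rates for penalized quasi-optimality]{Exact Rates for the Penalized Quasi-Optimality Rule in Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferm\'{\i}n and Lude\~na proposed to stop an iterative method by minimizing the squared norm of the regularized residual plus a variance penalty. We ask how accurate this rule is, and how accurate it can be made. Let $n^{-\theta}$ be the minimax rate on a source set of order $\mu$. For Landweber iteration the worst-case risk has exact order $n^{-\theta\mu/(\mu+1)}$, with or without the penalty, so the oracle inequality claimed for the rule fails. No multistep process that starts with a descent step does better. The supremum of the attainable exponents is $\theta^2$ over monotone filters and $\theta/(2-\theta)$ over all filters. For bounded monotone filters, no penalty makes the rule adaptive. Without a penalty the rule is the classical quasi-optimality criterion, for which we find the sharp exponent at a fixed solution. This improves the known rate for Tikhonov regularization.
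\end{abstract}

\maketitle

\section{Introduction}

An iterative solver for an ill-posed equation first approaches the solution and then moves away from it, as it begins to fit the noise. Its accuracy therefore depends on the rule that stops it.

In the statistical form of the problem we observe $y=Af+n^{-1/2}\xi$, where $A$ is a compact operator with singular values of order $j^{-p}$ and $\xi$ is white noise. Smoothness is measured by the \emph{source sets}
$$A_{\mu,\rho}=\{(A^*A)^\mu w:\ \|w\|\le\rho\}.$$
The minimax mean squared error on $A_{\mu,\rho}$ has order $n^{-\theta}$, with $\theta=4\mu p/(4\mu p+2p+1)$; see \cite{Cav}. It can be reached without knowing $\mu$, for instance by rules of Lepskii type \cite{LW}.

Given regularized solutions $\hat f_k=R_ky$, Ferm\'{\i}n and Lude\~na \cite{FL} select
\begin{equation}\label{rule}
\hat k\in\arg\min_k\crit(k),\qquad \crit(k)=\|R_k(y-A\hat f_k)\|^2+\pen(k),
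\end{equation}
with a penalty of the order of the variance of $\hat f_k$. A criterion of the same form appears in \cite{LL}. The first term is the correction that the method would make if it were applied to its own residual. Theorem 4.1 of \cite{FL} states an oracle inequality for this rule. Its proof, however, uses $\|R_kA\|\ge1$ as though it implied $\|R_kAv\|\ge\|v\|$ for all $v$. This raises the question studied here: \emph{what rate does \eqref{rule} attain, and what is the best rate it can attain when the regularization method may be chosen freely?}

The question is tied to a classical one. The vector $R_k(y-A\hat f_k)$ equals $\hat f_{2k}-\hat f_k$ for Landweber iteration, and $k\,\partial_k\hat f_k$ for Tikhonov regularization with parameter $1/k$. Thus \eqref{rule} with zero penalty is the \emph{quasi-optimality criterion} of Tikhonov and Glasko \cite{TG}. Bauer and Rei\ss{} \cite{BR} proved that a version of this criterion is optimal on average over random solutions. For deterministic noise of level $\delta$ that satisfies a Muckenhoupt condition, convergence and rates are due to Kindermann and Neubauer \cite{KN,Neu,Kin}. For Tikhonov regularization and $\mu\le1$, the best error bound we know of under a source condition alone is
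\begin{equation}\label{known}
O\big(\delta^{\frac{2\mu}{2\mu+1}\,\mu}\big);
\end{equation}
see \cite{KN} and \cite[Corollary 1]{KPP}.

In this article we answer the question, and also find the sharp rate for quasi-optimality. The best exponents of the worst-case risk of \eqref{rule} are
$$\frac{\theta\mu}{\mu+1}\ <\ \theta^2\ <\ \frac{\theta}{2-\theta}$$
over multistep iterative processes, monotone filters and arbitrary filters, respectively. The first is attained by Landweber iteration, and the other two are suprema. All three are smaller than $\theta$. We also show that the last factor $\mu$ in \eqref{known} can be replaced by $2\mu/(\mu+1)$, and by nothing larger. For $\mu=1/2$ this improves $\delta^{1/4}$ to $\delta^{1/3}$.

The upper bounds use an interpolation inequality at the selected parameter, as Hanke and Raus \cite{HR} did for their rule. The lower bounds use a solution with two parts. A large part lies at frequencies that the first filter barely sees. A small part, spread over the higher frequencies, raises the criterion of every filter that could recover the large part.

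Section 2 describes the model. Section 3 introduces the regularization methods and proves the main lemmas. Section 4 gives the exact rates for the classical methods. Section 5 treats nonlinear multistep processes, general filters and general penalties.

\section{Preliminaries}

\subsection{The model and the rule}

Let $A$ be injective and compact, with singular system $(\sqrt{\lambda_j};\phi_j,\varphi_j)$. We assume that $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_j\asymp j^{-2p}$, with $p>1/2$. We identify $f$ with the sequence $f_j=\langle f,\phi_j\rangle$ and multiply sequences coordinatewise. The data are equivalent to
$$x=f+\eta,\qquad \eta_j=\xi_j/\sqrt{n\lambda_j},\qquad \xi_j\ \text{i.i.d.}\ N(0,1).$$
Fix $\mu,\rho>0$ and put
$$\beta=4\mu p,\quad \gamma=2p+1,\quad \theta=\frac{\beta}{\beta+\gamma},\quad N_*=n^{\frac1{\beta+\gamma}},\quad M=n^{-\theta}=N_*^{-\beta}=\frac{N_*^\gamma}{n}.$$

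A \emph{filter} is a real sequence $g$ with $V(g)=n^{-1}\sum_jg_j^2/\lambda_j<\infty$. The operator $R_k=Q_k(A^*A)A^*$ has the filter $g_k=\lambda Q_k(\lambda)$. Writing $V_k=V(g_k)$ and $h_k=g_k(1-g_k)$, we have
$$\hat f_k=g_kx,\qquad \crit(k)=\|h_kx\|^2+\pen(k),\qquad k=1,2,\dots$$
Except in Theorem \ref{anypen}, we assume that
\begin{equation}\label{P}
0\le\pen(k)\le C_0V_k .
\end{equation}
This covers quasi-optimality. It also covers the penalty of \cite{FL} with bounded weights $L_k$, which is at least $2V_k$.

We let $\hat k$ be any measurable minimizer. For general families of filters its existence is part of the hypotheses. Put
$$\Risk(f)=\E\|\hat f_{\hat k}-f\|^2,\qquad \Risk^*=\sup_{f\in A_{\mu,\rho}}\Risk(f).$$
Risk bounds are meant for all large $n$. The constants $c,C>0$ may depend on $A,\mu,\rho$ and on the constants in the hypotheses, but not on $n$, $k$ or $f$. In the lower bounds they do not depend on the auxiliary number $\eps$ until it has been fixed.

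\begin{rem}
One display in \cite{FL} minimizes the criterion over $f$ as well as $k$. Read literally, it returns the unregularized solution. We evaluate the criterion at $\hat f_k$, as the proof of Theorem 4.1 there does.
\end{rem}

\subsection{Dyadic blocks}

The letters $L,N,N'$ denote powers of two. Let $B_L=\{j:L\le j<2L\}$ and $\|v\|_L^2=\sum_{j\in B_L}v_j^2$.

\begin{lem}\label{noise}
For every $f$ and $n$ there is a random variable $Z\ge1$, with $\E Z^3\le C$, such that
$$\|\eta\|_L^2\le \frac{ZL^\gamma}{n}\quad\text{for all }L,\qquad \|x\|_L^2\ge\frac{L^\gamma}{nZ}\quad\text{for all }L\ge32 .$$
\end{lem}

\begin{proof}
We have $\|\eta\|_L^2\asymp S_LL^\gamma/n$ and $\|x\|_L^2\asymp S'_LL^\gamma/n$. Here $LS_L$ is chi-square with $L$ degrees of freedom, and $LS_L'$ is noncentral chi-square, hence stochastically larger. For $u>1$, Chernoff's bounds give
$$P(S_L>u)\le(ue^{1-u})^{L/2},\qquad P(S_L'<1/u)\le(e/u)^{L/2}.$$
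So the maximum of $1$, $\sup_LS_L$ and $\sup_{L\ge32}1/S_L'$ exceeds $u$ with probability at most $Cu^{-16}$. Take for $Z$ a constant multiple of this maximum.
\end{proof}

We fix $z\ge1$ such that $P(Z\le z)\ge0.9$ for all $f$ and $n$.

\section{Regularization methods}

For $\gamma/(4p)<s\le1$ and $m\in\{1,2,\dots,\infty\}$, the \emph{standard filters} are
$$g_k=1-(1+k\lambda^s)^{-m}\quad(m<\infty),\qquad g_k=1-(1-\tau\lambda^s)^k\quad(m=\infty),$$
where $0<\tau\lambda_1^s\le1/2$. For $s=1$ these are $m$ times iterated Tikhonov regularization and Landweber iteration. For $s<1$ they are fractional variants, in the spirit of \cite{KR}. When $m<\infty$, all our arguments also allow $k$ to range over $[1,\infty)$.

Standard filters satisfy
\begin{equation}\label{std}
0\le g_k\le1,\qquad g_k\asymp\min(1,k\lambda^s),\qquad \lambda^\mu(1-g_k)\le Ck^{-\mu/s}\quad\text{if }\mu\le ms .
\end{equation}
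Put $N_k=k^{1/(2ps)}$, so that $g_{k,j}\asymp\min(1,N_k/j)^{2ps}$. Then
\begin{equation}\label{var}
V_k\asymp\frac{N_k^\gamma}n,\qquad \|g_k\eta\|^2\le\frac{CZN_k^\gamma}n,\qquad \|h_kx\|^2\ge\frac{cN_k^\gamma}{nZ}.
\end{equation}
The first two bounds follow by summing over blocks, since $0<\gamma<4ps$. For the third, take the least $L\ge KN_k$, where the constant $K\ge32$ is so large that $g_k\le1/2$ on $B_L$. Then $h_k\ge c$ on $B_L$, and Lemma \ref{noise} applies. In particular $\crit(k)\to\infty$, so $\hat k$ exists.

The next lemma says how much of the bias the criterion controls. With $1/\infty=0$, let
$$\omega=\frac{\mu}{\mu+1}\Big(1+\frac1m\Big).$$
Note that $\omega<1$ for $\mu<m$, and $\omega=1$ for $\mu=m$.

\begin{lem}\label{interp}
Let $g_k$ be a standard filter, $f\in A_{\mu,\rho}$ and $H=\|h_kf\|^2$. Then
$$\|(1-g_k)f\|^2\le CH+C(H/k^2)^{\mu/(\mu+s)} .$$
If $s=1$ and $f\ne0$, the right-hand side is at most $CH+C_fH^\omega$, where $C_f$ does not depend on $k$. The decay of $\lambda_j$ is not used.
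\end{lem}

\begin{proof}
Let $b=(1-g_k)f$, so that $H=\|g_kb\|^2$. By \eqref{std}, the coordinates with $k\lambda_j^s>1$ contribute at most $CH$ to $\|b\|^2$. On the other coordinates $\sum\lambda_j^{2s}b_j^2\le CH/k^2$, and H\"older's inequality gives
\begin{equation}\label{holder}
\sum b_j^2\le\Big(\sum\lambda_j^{2s}b_j^2\Big)^{\frac\mu{\mu+s}}\Big(\sum\lambda_j^{-2\mu}b_j^2\Big)^{\frac s{\mu+s}}.
\end{equation}
The last sum is at most $\rho^2$, which proves the first claim.

For $m=\infty$ the second claim follows from $k\ge1$. For $m<\infty$, fix $j$ with $f_j\neq0$. Then $h_{k,j}\ge g_{1,j}(1+\lambda_j)^{-m}k^{-m}$, whence $k^{-2}\le C_fH^{1/m}$.
\end{proof}

The lower bounds apply to two much larger classes, both considered in \cite{FL}. A filter is \emph{monotone} if $g=\lambda Q(\lambda)$ with $Q$ nonnegative and nonincreasing on $(0,\lambda_1]$. Standard filters are monotone, since they are concave in $\lambda$ and vanish at $0$. A \emph{multistep filter} has the form $g=1-\prod_{i=1}^k(1-\lambda/\tau_i)$ with all $\tau_i>0$. Neither kind can cut off the spectrum abruptly.

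\begin{defn}
A filter $g$ has an \emph{edge} at the integer $J\ge0$ if $0\le g_j\le1/2$ for all $j>J$ and, in case $J\ge1$, also $g_j\ge\lambda_j/(4\lambda_J)$ for all $j>J$.
\end{defn}

\begin{lem}\label{edge}
Every monotone filter and every multistep filter has an edge. Let $g$ have an edge at $J$, and put $h=g(1-g)$.
\begin{itemize}
\item[(a)] If $J\ge1$ and $L$ is the least power of two exceeding $J$, then $g\ge h\ge c$ on $B_L$, where $c$ depends only on $A$.
\item[(b)] If $J<N$, then $\|gx-f\|\ge\frac12(\|f\|_N-\|\eta\|_N)$.
\end{itemize}
\end{lem}

\begin{proof}
Every filter tends to zero. For a monotone filter let $J$ be the last index with $g_J>1/2$, or $0$ if there is none. If $j>J\ge1$, then $g_j/\lambda_j\ge g_J/\lambda_J>1/(2\lambda_J)$.

For a multistep filter put $T=\sum_i1/\tau_i$. Let $J$ be the last index with $T\lambda_J>1/2$, or $0$ if there is none. For $j>J$,
$$T\lambda_j/2\le1-e^{-T\lambda_j}\le g_j\le T\lambda_j\le1/2,$$
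and $T>1/(2\lambda_J)$ if $J\ge1$.

Part (a) holds because $J<j<4J$ on $B_L$. Part (b) follows by restricting $gx-f=g\eta-(1-g)f$ to $B_N$.
\end{proof}

The following lemma holds for all filters at once, so it applies to filters that depend on the data.

\begin{lem}\label{barrier}
There is $c_1>0$, depending only on $A$, with the following property. Let $0<\kappa\le1$, $N\ge32$ and $(N/N_*)^{\beta+\gamma}\le\kappa/(4z)$. Suppose that
$$\|f\|_N^2\ge\kappa N^{-\beta},\qquad \|f\|_L^2\ge\kappa M\quad\text{for }N<L\le N_* .$$
Then, on the event $\{Z\le z\}$, every filter $g$ with an edge satisfies
$$\|g(1-g)x\|^2<c_1\kappa M\quad\Longrightarrow\quad\|gx-f\|^2\ge\kappa N^{-\beta}/16 .$$
\end{lem}

\begin{proof}
Let $L>N$. If $L>N_*$, Lemma \ref{noise} gives $\|x\|_L^2\ge M/z$. If $L\le N_*$, it gives $\|\eta\|_L\le z\|x\|_L$, so that $\|f\|_L\le(1+z)\|x\|_L$. In both cases
$$\|x\|_L^2\ge\kappa M/(1+z)^2 .$$
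By Lemma \ref{edge}(a), an edge $J\ge N$ therefore forces $\|g(1-g)x\|^2\ge c_1\kappa M$ for a suitable $c_1$. If instead $J<N$, we conclude by Lemma \ref{edge}(b), because
$$\|\eta\|_N^2\le zN^{-\beta}(N/N_*)^{\beta+\gamma}\le\kappa N^{-\beta}/4 .$$
\end{proof}

For $N\le N_*$ we define a nonnegative test solution $u^N$ by
$$(u_j^N)^2=\begin{cases}\kappa_0N^{-\beta-1},&j\in B_N,\\ \kappa_0M/L,&j\in B_L,\ N<L\le N_*,\\ 0,&\text{otherwise.}\end{cases}$$
It has the block norms required in Lemma \ref{barrier}, with $\kappa=\kappa_0$. Moreover
$$\sum_j\lambda_j^{-2\mu}(u_j^N)^2\le C\kappa_0\Big(1+M\sum_{L\le N_*}L^\beta\Big)\le C\kappa_0 .$$
We fix $\kappa_0\le1$ so that $u^N\in A_{\mu,\rho/2}$ for all $n$ and $N$.

\section{Rates of convergence for the selected estimator}

\subsection{The worst case over a source set}

\begin{thm}\label{uniform}
For standard filters with $\mu\le ms$, and any penalty satisfying \eqref{P},
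$$\Risk^*\asymp n^{-\theta\mu/(\mu+s)} .$$
\end{thm}

\begin{rem}
The order is the same with and without the penalty. So the knowledge of the noise level that the penalty uses does not improve the worst-case rate.
\end{rem}

\begin{proof}
Let $k_*=\lceil N_*^{2ps}\rceil$. By \eqref{P}, \eqref{std} and \eqref{var},
$$\|h_{\hat k}x\|^2\le\crit(k_*)\le CN_{k_*}^{-\beta}+CZN_{k_*}^\gamma/n\le CZM .$$
The third bound in \eqref{var} yields $N_{\hat k}^\gamma/n\le CZ^2M$. The second then yields
\begin{equation}\label{sep}
\|g_{\hat k}\eta\|^2\le CZ^3M,\qquad \|h_{\hat k}f\|^2\le2\|h_{\hat k}x\|^2+2\|g_{\hat k}\eta\|^2\le CZ^3M .
\end{equation}
By Lemma \ref{interp}, $\|\hat f_{\hat k}-f\|^2\le CZ^3M^{\mu/(\mu+s)}$. Taking expectations proves the upper bound.

For the lower bound let $N$ be least with $N^{-\beta-4ps}\le\eps M$, and take $f=u^N$. Then $N\to\infty$ and $N=o(N_*)$. Since $f\in A_{\mu,\rho}$ vanishes for $j<N$, we have $\|g_1f\|^2\le CN^{-\beta-4ps}$. Hence, on $\{Z\le z\}$,
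$$\|h_{\hat k}x\|^2\le\crit(1)\le C\eps M+C/n .$$
This is less than $c_1\kappa_0M$ for a small fixed $\eps$ and large $n$. Lemma \ref{barrier} gives $\Risk(f)\ge cN^{-\beta}\ge cM^{\mu/(\mu+s)}$.
\end{proof}

\begin{rem}
In \cite{FL} only the first $d\ge n^{1/\gamma}$ coordinates are kept, and $k\le k_n$. The lower bound persists for Landweber iteration with the penalty used there. Indeed, $u^N$ is supported in $j<2N_*\le d$, and the argument of Lemma \ref{barrier} is unchanged for edges with $4J\le d$. If $4J>d$, then $g_{k,j}\ge c$ for all $j\le d$. In that case $\pen(k)\ge cd^\gamma/n\ge c$, so $k$ is not selected.

With $L_k=1$ and $k_n=n$, the bound in \cite[Corollary 5.3]{FL} has expectation $O(n^{-\theta})$, uniformly on $A_{\mu,\rho}$. That corollary, and Theorem 4.1 of \cite{FL}, therefore fail by a power of $n$.
\end{rem}

\subsection{A fixed solution}

The solution used above changes with $n$. At a fixed solution, methods with finite $m$ converge faster, because their bias at low frequencies keeps the rule from stopping very early.

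\begin{thm}\label{fixed}
Consider standard filters with $s=1$ and $\mu\le m$, and a penalty satisfying \eqref{P}.
\begin{itemize}
\item[(i)] For every nonzero $f\in A_{\mu,\rho}$ we have $\Risk(f)=O(n^{-\theta\omega})$.
\item[(ii)] If $\mu<m$, there is a nonzero $f\in A_{\mu,\rho}$ such that $\Risk(f)\ge n^{-\theta\omega}(\log n)^{-5}$ for infinitely many $n$.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows from \eqref{sep} and the second claim of Lemma \ref{interp}.

For (ii), put $k=\lceil M^{-1/(2m)}\log^2n\rceil$, and let $N=N(n)$ be least with $k^2N^{-\beta-4p}\le M/\log n$. Then
$$N^{-\beta}\asymp M^\omega(\log n)^{-5\mu/(\mu+1)},\qquad N_k^{-\beta}\asymp M^{\mu/m}(\log n)^{-4\mu}.$$
So $N\to\infty$ and, since $\mu<m$, both $N$ and $N_k$ are $o(N_*)$.

We take $f=\sum_{i\ge1}2^{-i}u^{(i)}$, where $u^{(i)}$ is the test solution $u^{N(n)}$ for $n=n_i$. Then $f\in A_{\mu,\rho}$. The $n_i$ are chosen inductively, always so large that $N(n_i)$ lies beyond the supports of the earlier terms.

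Suppose that $n_1,\dots,n_{i-1}$ have been chosen, and consider a candidate $n=n_i$. The sum $w$ of the first $i-1$ terms has finite support. Hence $\|h_kw\|^2\le C_wk^{-2m}$ if $m<\infty$, and $\|h_kw\|^2\le C_we^{-c_wk}$ if $m=\infty$. Both bounds are $o(M)$. Whatever the later choices, $f-w$ lies in $A_{\mu,\rho}$ and vanishes for $j<N$, so
$$\|h_k(f-w)\|^2\le Ck^2N^{-\beta-4p}\le CM/\log n .$$
On $\{Z\le z\}$ we also have $\|h_k\eta\|^2+\pen(k)\le CN_k^\gamma/n=o(M)$. Thus $\crit(k)=o(M)$ on this event, uniformly in the later choices.

For $n_i$ large enough, Lemma \ref{barrier} applies with $\kappa=4^{-i}\kappa_0$ and gives
$$\Risk(f)\ge c\,4^{-i}M^\omega(\log n)^{-5\mu/(\mu+1)}\ge M^\omega(\log n)^{-5}$$
at $n=n_i$. This completes the induction.
\end{proof}

\subsection{Deterministic noise}

For this subsection let $A$ be any injective compact operator, and let $y=Af+e$ with $\|e\|\le\delta\le1$. Put $e_j=\langle e,\varphi_j\rangle$ and $\eta_j=e_j/\sqrt{\lambda_j}$. The Muckenhoupt condition of \cite{KN} reads
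\begin{equation}\label{muck}
\sum_{k\lambda_j>1}e_j^2/\lambda_j\le Kk^2\sum_{k\lambda_j\le1}\lambda_je_j^2\qquad\text{for all }k\ge1,
\end{equation}
with $K$ independent of $\delta$.

\begin{cor}
Consider standard filters with $s=1$ and $\mu\le m$, and let $\hat k$ minimize $\|h_kx\|$. If $f\in A_{\mu,\rho}$ is nonzero and \eqref{muck} holds, then
$$\|\hat f_{\hat k}-f\|=O\big(\delta^{\frac{2\mu}{2\mu+1}\,\omega}\big).$$
For $\mu<m$, this statement is false with any larger exponent.
\end{cor}

\begin{rem}
For Tikhonov regularization $\omega=2\mu/(\mu+1)$, which improves \eqref{known} for every $0<\mu<1$. For Landweber iteration $\omega=\mu/(\mu+1)$, for every $\mu>0$.
\end{rem}

\begin{proof}
Let $D=\delta^{2\mu/(2\mu+1)}$ and $k_*=\lceil\delta^{-2/(2\mu+1)}\rceil$. By \eqref{std}, $\|h_kf\|\le Ck^{-\mu}$ and $\|g_k\eta\|\le C\sqrt k\,\delta$. Comparison with $k_*$ gives $\|h_{\hat k}x\|\le CD$. Since $1-g_k\ge c$ where $k\lambda\le1$, condition \eqref{muck} gives $\|h_k\eta\|\le\|g_k\eta\|\le C\|h_k\eta\|$.

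If $\hat k\ge k_*$, then $\|h_{\hat k}f\|\le CD$. Otherwise $\|g_{\hat k}\eta\|\le CD$. By the triangle inequality, each of these bounds implies the other. Lemma \ref{interp} now gives the rate.

For sharpness take $\lambda_j=j^{-2p}$, $0<\gamma'<2p$ and $\eta_j=n^{-1/2}j^{(\gamma'-1)/2}$. Then $\delta=\|e\|\asymp n^{-1/2}$. Condition \eqref{muck} holds, since its left-hand side is at most $CN_k^{\gamma'}/n$ and its right-hand side is at least $cKN_k^{\gamma'}/n$. For nonnegative $f$, the inequalities of Lemma \ref{noise} hold with $\gamma'$ in place of $\gamma$ and with a constant $Z$.

The proof of Theorem \ref{fixed}(ii) uses nothing else about the noise, and it constructs a nonnegative $f$. With $\gamma$ replaced by $\gamma'$ throughout, it gives
$$\|\hat f_{\hat k}-f\|^2\ge n^{-\omega\beta/(\beta+\gamma')}(\log n)^{-5}$$
for infinitely many $n$. Finally, $\beta/(\beta+\gamma')\downarrow2\mu/(2\mu+1)$ as $\gamma'\uparrow2p$.
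\end{proof}

\section{Other methods and other penalties}

We return to the model of Section 2, and ask whether the loss can be avoided while the form of \eqref{rule} is kept.

\subsection{Nonlinear multistep iterative processes}

Let $g_k=1-\prod_{i=1}^k(1-\lambda/\tau_{ik})$, where the $\tau_{ik}>0$ are arbitrary measurable functions of the data. As in \cite{FL}, $V_k$ is computed from the realized filter. We restrict only the first step, by
\begin{equation}\label{first}
\tau_{11}^{-1}\le C_0\,\|A^*y\|^2/\|AA^*y\|^2 .
\end{equation}
This holds for any fixed first step, and with $C_0=2$ for any first step that does not increase the least squares functional. It covers steepest descent and conjugate gradients.

\begin{thm}
Under \eqref{P} and \eqref{first}, every multistep process satisfies $\Risk^*\ge c\,n^{-\theta\mu/(\mu+1)}$. Landweber iteration attains this order.
\end{thm}

\begin{proof}
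Let $N$ be least with $N^{-\beta-4p}\le\eps M$. Take $f=u^N+\sqrt{\eps M}\,\phi_1$, which lies in $A_{\mu,\rho}$ for large $n$. On $\{Z\le z\}$ we have $\|\lambda\eta\|^2\le C/n=o(M)$. So, for large $n$,
$$\|A^*y\|^2=\|\lambda x\|^2\le C\eps M,\qquad \|AA^*y\|^2\ge\lambda_1^3x_1^2\ge c\eps M .$$
By \eqref{first}, $\tau_{11}^{-1}\le C$, with $C$ independent of $\eps$. Hence $|h_1|\le C\lambda$, $V_1\le C/n$ and $\crit(1)\le C\eps M+C/n$. For small $\eps$, Lemma \ref{barrier} gives $\Risk(f)\ge cN^{-\beta}\ge cM^{\mu/(\mu+1)}$. The last claim is Theorem \ref{uniform}.
\end{proof}

\subsection{General filters}

The filters may now depend on $n$ and on the data in any measurable way, except that $g_1$ is deterministic with
\begin{equation}\label{start}
V_1\le C_0/n .
\end{equation}
This holds whenever $g_1$ does not depend on $n$. Some such condition is needed, since otherwise the family could consist of one filter tuned to $\mu$.

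\begin{thm}\label{general}
Assume \eqref{P} and \eqref{start}.
\begin{itemize}
\item[(i)] If all the filters are monotone, then $\Risk^*\ge c\,n^{-\theta^2}$.
\item[(ii)] If $\pen(k)\ge c_0V_k$ with $c_0>0$, then $\Risk^*\ge c\,n^{-\theta/(2-\theta)}$ for arbitrary filters.
\end{itemize}
In both cases the exponent is the supremum of those that can be attained.
\end{thm}

\begin{rem}
The number $\theta/(2-\theta)$ is the minimax exponent for smoothness $\mu/2$. With a variance penalty the rule therefore loses at least half of the smoothness. For $p=1$ and $\mu=1/2$ the minimax exponent is $2/5$, while the three exponents of the introduction are $2/15$, $4/25$ and $1/4$.
\end{rem}

\begin{proof}
Take $f=u^N$, with $N$ to be chosen. Since $M\le N^{-\beta}$, we have $\max_j\lambda_jf_j^2\le CN^{-\beta-\gamma}$. So every filter satisfies
\begin{equation}\label{flat}
\|gf\|^2\le CN^{-\beta-\gamma}\,nV(g).
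\end{equation}
By \eqref{start}, $|g_1|\le C$ and hence $|h_1|\le C|g_1|$. Markov's inequality for $\|g_1\eta\|^2$ and \eqref{flat} show that, with probability at least $0.9$,
\begin{equation}\label{crone}
\crit(\hat k)\le\crit(1)\le C(N^{-\beta-\gamma}+1/n).
\end{equation}

(i) Let $N$ be least with $N^{-\beta-\gamma}\le\eps M$. Then $N\to\infty$ and $N=o(N_*)$. For small $\eps$, \eqref{crone} and Lemma \ref{barrier} give $\Risk(f)\ge cN^{-\beta}\ge cM^\theta$. Conversely, the exponent in Theorem \ref{uniform}, with $m=\infty$, tends to $\theta^2$ as $s\downarrow\gamma/(4p)$.

(ii) Let $N$ be least with $nN^{-\beta-2\gamma}\le\eps$. On $B_N$ we have $n\lambda_jf_j^2\ge c\eps N^\gamma$. So, with probability tending to one, $|\eta_j|\le f_j$ for all $j\in B_N$. When this and \eqref{crone} hold, \eqref{flat} and $V_{\hat k}\le\crit(\hat k)/c_0$ give
$$\|\hat f_{\hat k}\|_N^2\le4\|g_{\hat k}f\|^2\le CN^{-\beta-\gamma}(nN^{-\beta-\gamma}+1)\le CN^{-\beta}(\eps+N^{-\gamma}).$$
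For small $\eps$ and large $n$ this is at most $\|f\|_N^2/4$. Hence $\Risk(f)\ge cN^{-\beta}\ge cn^{-\beta/(\beta+2\gamma)}$, and $\beta/(\beta+2\gamma)=\theta/(2-\theta)$.

For the converse take $s$ and $\tau$ as in Section 3, and put
$$g_{k,j}=1\quad(j\le k),\qquad g_{k,j}=\tau\lambda_j^s\quad(j>k).$$
Then $\pen(k)\asymp V_k\asymp k^\gamma/n$, $\|g_k\eta\|^2\le CZk^\gamma/n$ and $h_{k,j}\asymp\lambda_j^s\mathbf 1_{j>k}$. For $f\in A_{\mu,\rho}$ it follows that
$$\crit(\hat k)\le C\min_k\big(k^{-\beta-4ps}+Zk^\gamma/n\big)\le CZW,\qquad W=n^{-\frac{\beta+4ps}{\beta+4ps+\gamma}} .$$
Thus $\hat k^\gamma/n\le CZW$, and both $\|g_{\hat k}\eta\|^2$ and $\|h_{\hat k}f\|^2$ are at most $CZ^2W$. Applying \eqref{holder} to the coordinates $j>\hat k$, we obtain
$$\Risk^*\le CW^{\mu/(\mu+s)}=Cn^{-\beta/(\beta+4ps+\gamma)} .$$
It remains to let $4ps\downarrow\gamma$.
\end{proof}

\subsection{General penalties}

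Finally we drop both \eqref{P} and \eqref{start}. The penalty may be negative, for instance in order to cancel the mean of $\|h_k\eta\|^2$. The result has the form of a constrained risk inequality, as in Brown and Low \cite{BL}, but here the obstruction comes from the rule and not from the model.

\begin{thm}\label{anypen}
For each $n$, let $(g_k)$ be a finite family of deterministic filters, each with an edge and with $|g_k|\le C_0$. Let the $\pen(k)$ be arbitrary real numbers, which may depend on $n$. If $\Risk(0)\le C_0n^{-\theta'}$ for some $\theta<\theta'\le1$, then
$$\Risk^*\ge c\,n^{-\theta+\chi(\theta'-\theta)},\qquad \chi=\Big(1+\frac\gamma\beta+\frac\beta\gamma\Big)^{-1}.$$
\end{thm}

\begin{rem}
Every source set contains $0$. So for such filters no penalty makes the rule minimax for two different values of $\mu$, even up to logarithmic factors. We do not claim that $\chi$ is sharp.
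\end{rem}

\begin{proof}
Put $b=\eps n^{\chi(\theta'-\theta)}$. Choose $N$ and $N'$ within a factor two of $N_*b^{-1/\beta}$ and $N_*b^{1/\gamma}$, respectively. Then
$$N^{-\beta}\asymp (N')^\gamma/n\asymp bM .$$
We have $N=o(N_*)$. Also $N\to\infty$, because $b^{1/\beta}\le N_*^{\chi\gamma/\beta}$ for $\eps\le1$, and $\chi\gamma/\beta<1$.

Draw the $f_j$ independently from $N(0,\pi_j)$, independently of the noise. Here $\pi_j=\kappa N^{-\beta-1}$ on $B_N$, $\pi_j=\kappa(N')^{-\beta}/L$ on $B_L$ for $N<L\le N'$, and $\pi_j=0$ otherwise. Since $\sum_j\lambda_j^{-2\mu}\pi_j\le C\kappa$, we can fix $\kappa$ so that $P(f\in A_{\mu,\rho})\ge0.9$.

Under the joint law, the variables $\zeta_j=x_j(\pi_j+1/(n\lambda_j))^{-1/2}$ are independent and standard normal. Thus $x_j^0=\zeta_j/\sqrt{n\lambda_j}$ defines a sample from the model with $f=0$. Let $k_0$ be the index selected from $x^0$, so that $\E\|g_{k_0}x^0\|^2=\Risk(0)$. Note that
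$$x_j^2-(x_j^0)^2=\pi_j\zeta_j^2=n\lambda_j\pi_j(x_j^0)^2 .$$

For the data $x$, the criterion at $\hat k$ is at most that at $k_0$. For the data $x^0$ the reverse holds. When we add these two inequalities the penalties cancel, and we obtain
$$\sum_jh_{\hat k,j}^2\pi_j\zeta_j^2\le\sum_jh_{k_0,j}^2\pi_j\zeta_j^2\le CnN^{-\beta-\gamma}\|g_{k_0}x^0\|^2 .$$
Now $nN^{-\beta-\gamma}\asymp b^{1+\gamma/\beta}$ and $(N')^{-\beta}\asymp Mb^{-\beta/\gamma}$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{couple}
\sum_jh_{\hat k,j}^2\pi_j\zeta_j^2\le Cb^{1+\gamma/\beta}n^{-\theta'}\le C\eps^{1/\chi}(N')^{-\beta}.
\end{equation}
By Chernoff's bounds, with probability tending to one we also have
$$\|\zeta\|_L^2\ge L/2\ \text{ for all }L\ge N,\qquad \|f\|_N^2\ge\kappa N^{-\beta}/2,\qquad\|\eta\|_N^2\le CN^\gamma/n=o(N^{-\beta}).$$

Suppose that all these events occur. Let $J$ be an edge of $g_{\hat k}$, and let $L$ be the least power of two exceeding $J$. We apply Lemma \ref{edge}.
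\begin{itemize}
\item If $N\le J<N'$, the block $B_L$ contributes at least $c(N')^{-\beta}$ to the sum in \eqref{couple}. This is impossible for a small fixed $\eps$.
\item If $J<N$, then $\|\hat f_{\hat k}-f\|^2\ge cN^{-\beta}$.
\item If $J\ge N'$, then $f$ vanishes on $B_L$, so $\|\hat f_{\hat k}-f\|^2\ge c\|x\|_L^2\ge c(N')^\gamma/n$.
\end{itemize}
Hence, with probability at least $1/2$, both $f\in A_{\mu,\rho}$ and $\|\hat f_{\hat k}-f\|^2\ge cbM$. Conditioning on $f$ gives $\Risk^*\ge cbM/2$.
\end{proof}

\end{document}
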